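# On Competitive Recommendations from an Urn

Claude

*Autonomous unpublished manuscript*

**Abstract**

The task is to locate a 1-entry in every row of a hidden binary $n \times m$ preference matrix, where $m \in \mathcal{O}(n)$, by querying few entries. Uitto and Wattenhofer showed that an online algorithm can come within a factor $\mathcal{O}(\sqrt{n}\log^2 n)$ of the best algorithm that knows the distribution of the rows. We give a short proof of this result that also removes both logarithms. The algorithm draws every recommendation from an urn and adds a copy of the drawn item after each success. Its analysis is a single sum of waiting times. The resulting factor $\mathcal{O}(\sqrt{n})$ matches the known lower bound.

*Keywords:* Online Algorithms, Recommendation, Min Sum Set Cover, Urn Process

## 1. Introduction

A recommendation system that starts without data can learn only from its own suggestions. Every bad suggestion wastes somebody's time, so it is natural to ask how much this initial ignorance has to cost.

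Uitto and Wattenhofer [7] posed the question for a bookstore with $n$ customers and $m \in \mathcal{O}(n)$ books. A hidden binary matrix records who likes what. Each visiting customer is offered one book and reports whether she likes it, and the store is done once everybody has found a book she likes.

An algorithm that sees the matrix needs only $n$ queries, while an online algorithm may need $\Omega(nm)$. To get a more informative comparison, they let the rows be independent samples from a distribution $D$. Their benchmark, the *quasi-offline* algorithm, knows $D$ and $n$ but not the samples.

**Definition 1** (Quasi-Competitiveness [7])**.** *Write $c(\cdot)$ for the expected number of queries and $OPT_q$ for an optimal quasi-offline algorithm. An online algorithm $A$ is $\alpha$-quasi-competitive if every input $I = (D,n)$ satisfies*

$$c(A(I)) \leq \alpha \cdot c(OPT_q(I)) + \mathcal{O}(1) \ .$$

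The main result of [7], Theorem 12 there, is an $\mathcal{O}(\sqrt{n}\log^2 n)$-quasi-competitive algorithm. It alternates between sampling and greedy selection. The analysis sorts the books into dyadic classes by popularity, controls the estimates with Chernoff bounds, and bounds the number and the cost of the phases.

We prove a stronger form of this result by using a different algorithm, which has no estimates, phases or parameters. For all $n$, $m$ and $D$, its cost is at most

$$5(n+m)\sqrt{c(OPT_q(I))} \ .$$

Since $c(OPT_q(I)) \geq n$, the algorithm is $\mathcal{O}(\sqrt{n})$-quasi-competitive, which is optimal. The whole proof consists of Lemmas 2, 3 and 5 and the summation in Theorem 6, and it relies on no earlier paper. For completeness, we also prove the matching lower bound and a high probability guarantee.

## 2. Related Work

The model, its connection to Min Sum Set Cover (**mssc**) and the $\Omega(\sqrt{n})$ lower bound are due to Uitto and Wattenhofer [7]. Our Lemma 2 spells out their observation that the quasi-offline algorithm may as well follow a fixed list. Our Lemma 3 is the count in their Lemma 4, and our Theorem 4 uses a variant of the instance in their Theorem 7. All three are proved below. Where we depart from their work is the online algorithm and its analysis, and we make no new claim about their algorithm. We are not aware of another proof of their upper bound or of an earlier improvement to it.

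Closest in method is the distributed algorithm of Awerbuch, Patt-Shamir, Peleg, and Tuttle [2], which builds on their work on reputation systems [1]. Their users divide their queries between random products and products endorsed by random other users. For $\ell$ groups, each with a commonly liked product, the cost is $\mathcal{O}(\ell(m + n\log n))$; we quote the bound from the account of Link et al. [6]. Our algorithm is essentially their rule with the two kinds of queries merged into one draw, and Lemma 5 is a version of their bound for one group.

What we add is the link between these two lines of work. We let the list of the quasi-offline algorithm define the groups. By Lemma 3 there are few of them, which already leads to the ratio $\mathcal{O}(\sqrt{n}\log n)$. We then sum the waiting times over all groups at once. This replaces the harmonic series by a convergent one and removes the last logarithm.

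Reinforcing an urn with a copy of the drawn ball goes back to Eggenberger and Pólya [4]. The greedy algorithm for **mssc** is a 4-approximation [3, 5], and it stands in for the optimum in [7]. We do not need this fact, because our bound holds against every ordering of the books.

## 3. Model

We use the model of [7]. There are $n$ labeled customers and a set $B$ of $m$ books. The *preference vector* of a customer is a nonzero vector in $\{0,1\}^m$ that marks the books she likes. The $n$ vectors are drawn independently from a distribution $D$ and form the rows of the hidden *preference matrix*.

The set $U$ of *unsatisfied* customers initially contains everybody. As long as it is nonempty, the following round is repeated:

1. A uniformly random customer $u \in U$ arrives.
2. The algorithm offers her a book and learns whether she likes it. This is one *query*.
3. If she does, the algorithm may declare her *satisfied* and delete her from $U$.

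The *cost* is the expected number of queries, taken over the matrix, the arrivals and the coins of the algorithm. Repeated queries are allowed and are counted each time. A quasi-offline algorithm may depend on $D$, whereas an online algorithm may not.

## 4. The Quasi-offline Algorithm

Given an ordering $b_1, \ldots, b_m$ of the books, the *rank* of a customer is the smallest $i$ such that she likes $b_i$. Let $\mathcal{E} = \mathcal{E}(D) \geq 1$ be the minimum, over all orderings, of the expected rank of a customer drawn from $D$. This is the **mssc** objective. We first check that an adaptive algorithm cannot beat the best ordering.

**Lemma 2.** *Suppose that the vector of customer $u$ has distribution $D$ and is independent of the rest of the matrix. Then any algorithm that terminates with probability one makes at least $\mathcal{E}(D)$ queries to $u$ in expectation.*

*Proof.* Generate the arrivals by drawing an independent random permutation of all customers for each round and letting the first unsatisfied one arrive. Fix these permutations, the coins of the algorithm and the other rows. The vector of $u$ still has distribution $D$.

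Consider the run in which $u$ rejects every offer, letting the algorithm act arbitrarily if the answers become impossible. Order the books by the time they are first offered to $u$ in this run, and put those never offered last. This ordering does not depend on the vector of $u$, so her expected rank in it is at least $\mathcal{E}(D)$. The true run agrees with this run until $u$ is first offered a book she likes. Hence, if the true run terminates, the number of queries to $u$ is at least her rank. □

Summing over the customers shows that every quasi-offline algorithm costs at least $n\mathcal{E}$. Taking each customer through an optimal ordering achieves this, so

$$c(OPT_q(I)) = n\mathcal{E} \ . \tag{1}$$

Now fix any preference matrix and any ordering. Let $S_i$ be the set of customers of rank $i$. The *groups* $S_1, \ldots, S_m$ partition the customers, and all members of $S_i$ like $b_i$. We denote the sum of all ranks by

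$$C = \sum_{i=1}^{m} i \cdot |S_i| \ .$$

**Lemma 3.** *For every $j \geq 1$, the number $\ell_j$ of groups with at least $j$ members is at most $\sqrt{2C/j}$.*

*Proof.* These groups have distinct indices, so $C \geq j(1 + 2 + \cdots + \ell_j) \geq j\ell_j^2/2$. □

## 5. Online Algorithms

We start with the lower bound, which shows what to aim for. The upper bound in Sections 5.2 and 5.3 does not depend on it.

### 5.1. A Lower Bound with One Book per Customer

A customer whose taste is unrelated to that of all others can only be served by exhaustive search. About $\sqrt{n}$ such customers fit into an input whose quasi-offline cost is $\mathcal{O}(n)$.

**Theorem 4** ([7])**.** *For every online algorithm $A$ and every integer $1 \leq k \leq n$, there is an input $I$ with $c(OPT_q(I)) \leq n + k^2$ and $c(A(I)) \geq km/6$.*

*Proof.* Fix a book $a_0$ and choose books $a_1, \ldots, a_k$ independently and uniformly from $B$. They define $D$ as follows. A customer draws a uniform *type* $t \in \{1, \ldots, n\}$. She likes only $a_t$ if $t \leq k$, and only $a_0$ otherwise. Offering $a_0, a_1, \ldots, a_k$ in this order to every customer costs at most $n + \sum_{t=1}^k t \leq n + k^2$.

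We may assume that $A$ has finite cost on all these inputs. Call a customer *lonely* if her type is at most $k$ and no other customer has it. The expected number of lonely customers is $k(1-1/n)^{n-1} \geq k/e$. Conditioned on all types, the book of a lonely customer is uniform in $B$ and independent of the other rows. By Lemma 2, applied to this uniform distribution, she receives at least $(m+1)/2$ queries in expectation. The cost of $A$ averaged over $a_1, \ldots, a_k$ is thus at least $km/(2e) \geq km/6$, and some choice of these books reaches the average. □

For $m = n$ and $k = \lfloor\sqrt{n}\rfloor$, this gives a quasi-competitive ratio of $\Omega(\sqrt{n})$. More generally, for $m=n$ every $k \geq \sqrt{n}$ gives an input on which $A$ costs $\Omega(n\sqrt{n\mathcal{E}})$.

### 5.2. Customers with Arbitrary Preferences

The algorithm keeps an urn of tickets, each bearing the name of a book. A book earns one more ticket whenever it satisfies a customer.

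**Algorithm 1** Urn$(U, B)$

```
Put one ticket for each book into the urn.
while U is nonempty do
    Receive a customer u from U.
    Draw a uniformly random ticket, read its book b, and put it back.
    Offer b to u.
    if u likes b then
        Delete u from U and add a new ticket for b to the urn.
    end if
end while
```

Each customer adds only one ticket, so the urn never holds more than $n+m$ tickets. This bound lets us analyze one group at a time, whatever the other customers do.

**Lemma 5.** *Fix a preference matrix, and let $S$ be a set of customers who all like a book $b$. The expected number of queries that Algorithm 1 makes to members of $S$ is at most*

$$\sum_{j=1}^{|S|} \frac{n+m}{j} \ .$$

*Proof.* Say that $S$ is in *stage* $j$ while exactly $j-1$ of its members have been satisfied with $b$. Members satisfied with other books do not affect the stage. A queried customer is still unsatisfied, so every query to $S$ falls into one of the stages $1, \ldots, |S|$.

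In stage $j$, the urn holds at least $j$ tickets for $b$. Whatever has happened before, a query to $S$ in this stage therefore offers $b$ with probability at least $p = j/(n+m)$, and such an offer ends the stage. Hence stage $j$ contains more than $t$ queries to $S$ with probability at most $(1-p)^t$. Summing over $t \geq 0$, it contains at most $1/p = (n+m)/j$ of them in expectation. □

### 5.3. The Cost

It remains to add up the groups. We do so stage by stage, since late stages are both short and rare.

**Theorem 6.** *For every preference matrix and every ordering of the books, Algorithm 1 makes at most $5(n+m)\sqrt{C}$ queries in expectation. Consequently, its cost on any input $(D,n)$ is at most $5(n+m)\sqrt{n\mathcal{E}}$, and for $m \in \mathcal{O}(n)$ it is $\mathcal{O}(\sqrt{n})$-quasi-competitive.*

*Proof.* Exchanging the order of summation and using Lemma 3, we get

$$\sum_{i=1}^{m}\sum_{j=1}^{|S_i|} \frac{1}{j} \;=\; \sum_{j \geq 1} \frac{\ell_j}{j} \;\leq\; \sqrt{2C}\,\sum_{j \geq 1} j^{-3/2} \;\leq\; 5\sqrt{C} \ , \tag{2}$$

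because $\sum_{j\geq 1} j^{-3/2} \leq 1 + \int_1^\infty x^{-3/2}\,dx = 3$. Applying Lemma 5 to each group $S_i$ with its book $b_i$ now gives the first claim.

Next, let the matrix be drawn according to $D$, and fix an ordering that attains $\mathcal{E}$. Then $E[C] = n\mathcal{E}$, so the cost is at most

$$5(n+m)\,E\big[\sqrt{C}\big] \;\leq\; 5(n+m)\sqrt{E[C]} \;=\; 5(n+m)\sqrt{n\mathcal{E}} \ .$$

By (1), the ratio to the optimal quasi-offline cost is at most $5(n+m)/\sqrt{n\mathcal{E}}$. This is in $\mathcal{O}(\sqrt{n})$, as $\mathcal{E} \geq 1$ and $m \in \mathcal{O}(n)$. □

This completes the proof of the main result. Definition 1 concerns expectations only, but the phase bounds in [7] are also stated with high probability. The urn has this property too.

**Observation 7.** *For every preference matrix and every ordering, the number $T$ of queries made by Algorithm 1 exceeds $\lceil 12(n+m)\sqrt{C}\,\rceil$ with probability at most $e^{-\sqrt{n}}$.*

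*Proof.* Put $N = n+m$. Award a score of $1/j$ whenever a member of a group $S_i$ in stage $j$ is offered $b_i$, and let $Z_t$ be the total score after $t$ rounds. Each stage of each group scores at most once, so $Z_t \leq 5\sqrt{C}$ by (2).

Suppose that round $t$ takes place and that the group of the arriving customer is in stage $j$. The score then grows by $1/j$ with probability at least $j/N$. Since $1 - e^{-x} \geq x/2$ on $[0,1]$, the conditional expectation of $e^{-(Z_t - Z_{t-1})}$ is at most

$$1 - \frac{j}{N}\left(1 - e^{-1/j}\right) \leq 1 - \frac{1}{2N} \leq e^{-1/(2N)} \ .$$

By induction, $E[e^{-Z_t}\mathbf{1}_{T>t}] \leq e^{-t/(2N)}$, and so $P(T > t) \leq e^{5\sqrt{C} - t/(2N)}$. Take $t = \lceil 12N\sqrt{C}\,\rceil$ and use $C \geq n$. □

## 6. Conclusion

We showed that drawing books from a reinforced urn satisfies all customers at a cost of $\mathcal{O}(n\sqrt{n\mathcal{E}})$ when $m \in \mathcal{O}(n)$. This implies the $\mathcal{O}(n\sqrt{n\mathcal{E}}\log^2 n)$ bound of Uitto and Wattenhofer for every value of $\mathcal{E}$. Together with their lower bound, it shows that the optimal quasi-competitive ratio is $\Theta(\sqrt{n})$.

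The proof comes down to two facts: stage $j$ of a group costs at most $(n+m)/j$, and at most $\sqrt{2C/j}$ groups are large enough to be queried in that stage. Neither fact uses the randomness of the arrivals. The cost bounds for Algorithm 1 therefore remain valid if an adversary who has seen all previous rounds chooses the next customer.
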